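# Replacing Recurrence with Asynchrony in Coagent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Asynchronous coagent networks* are stochastic neural networks whose units execute at random times and hold their outputs in between. We determine how much temporal abstraction this holding can supply by itself. For acyclic networks with constant execution probabilities, we prove that $(1+o(1))(\ln T/\ln\ln T)^2$ coagents are necessary and sufficient to imitate an arbitrary recurrent policy for $T$ steps. The lower bound covers every wiring, choice of rates, and output alphabet. Below this threshold, the policy gradient of a parity task is negligible everywhere for policies with bounded score functions. With only $k$ distinct rates, the required number of coagents is $\Theta(T^{1/(2k)}\sqrt{\ln T})$.

## 1 Introduction

A *coagent network* is a reinforcement learning policy built from stochastic units, called *coagents*, each of which learns from its own inputs and outputs and a shared reward. The network is *asynchronous* if a coagent executes on only some time steps, repeating its output on the others. It is *recurrent* if coagents can read outputs from the previous step. Kostas et al. (2020) showed that local policy gradient updates remain correct under both extensions.

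They also suggested that differing execution rates could provide *temporal abstraction*, and proposed many-level abstraction of this kind as a direction for future work. In this paper we find the limits of that proposal. Their proof removes asynchrony by feeding the previous outputs back into the state. We ask what it costs to go in the opposite direction, using execution rates in place of recurrent connections and termination functions.

It is not obvious that this can be done. In an acyclic network, a coagent erases what it holds whenever it executes. A fast coagent soon forgets, while a slow one misses most observations. We show that a hierarchy of rates overcomes this difficulty, and we identify the smallest size of such a hierarchy, including the leading constant.

We contribute **1)** a lower bound on the size of every acyclic network with constant execution probabilities that imitates even a two-state policy, **2)** a matching construction that imitates any recurrent policy and reproduces its gradient, **3)** the optimal order of the size for each fixed number of rates, and **4)** a sharp threshold for the easier problem of holding a single option.

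## 2 Related Work

Thomas and Barto (2011) introduced coagent networks, and Kostas et al. (2020) introduced the asynchronous model used here. Zini et al. (2020) and Kostas et al. (2023) extended the gradient theorem to shared parameters. The latter again list execution rates as a tool for temporal abstraction. These papers derive learning rules, and we know of no earlier bound on the size that such a hierarchy needs.

Multiple update rates have a long history in recurrent networks (El Hihi and Bengio, 1995; Koutník et al., 2014), and *zoneout* holds units at random (Krueger et al., 2017). Gökmen et al. (2026) study sequence retrieval under asynchronous updates. All of these models keep their feedback connections.

Memory without feedback has been studied in neuroscience (Ganguli et al., 2008; Goldman, 2009). Toyoizumi (2012) obtains a memory lifetime of order $m/\log m$ from $m$ noisy synchronous neurons. The closest mechanism to ours is that of Roxin and Fusi (2013), in which synapses randomly copy one another through progressively slower stages. The idea of passing a memory through decreasing rates is present there. They analyze the signal-to-noise ratio of that architecture, whereas we optimize over all acyclic architectures.

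Liu et al. (2023) simulate automata in logarithmic depth by composing transition tables, with the whole input available at once. Our construction also composes tables, but sees each input only once. It borrows random block boundaries from skip lists (Pugh, 1990), and its binary version uses superimposed codes (Kautz and Singleton, 1964).

## 3 Background

An episode has steps $t=0,\dots,T-1$ and is undiscounted. The environment is a finite MDP whose state is hidden. At each step the agent receives an observation $O_t$ and selects an action $A_t\in\mathcal A$. We write $G_t$ for the return from time $t$, and $J=\mathbf E[G_0]$.

A *fixed-rate network* has coagents $1,\dots,m$ and constants $\beta_i\in(0,1]$. The execution indicators $E^i_t$ are independent, with $\Pr(E^i_t=1)=\beta_i$. The local state of coagent $i$ is
$$X^i_t=(O_t,U^1_t,\dots,U^{i-1}_t).$$
If $E^i_t=1$, its output $U^i_t$ is drawn from $\pi_i(X^i_t,\cdot,\theta_i)$. Otherwise $U^i_t=U^i_{t-1}$. The action is $U^m_t$. Initial outputs are independent of the environment and the executions. Output sets are finite but may be arbitrarily large. A coagent may ignore inputs, so every acyclic wiring is included. The *rate* of coagent $i$ is $\lambda_i=-\ln(1-\beta_i)\in(0,\infty]$.

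The *asynchronous coagent policy gradient theorem* (ACPGT; Kostas et al., 2020, Theorem 2) states that $\partial J/\partial\theta_i$ equals the local policy gradient
$$\Delta_i=\mathbf E\Big[\sum_t E^i_t\,G_t\,\frac{\partial\ln\pi_i(X^i_t,U^i_t,\theta_i)}{\partial\theta_i}\Big].$$

A *recurrent policy* $\rho$ has a finite memory set $Q$ and an initial memory $q_0$. In memory $q$, on observing $o$, it draws its next memory and its action from $\rho(\cdot\mid q,o)$. This includes every recurrent coagent network with finite output sets. Two examples with $|Q|=2$ will be important.

* The *parity policy* observes bits and outputs their running sum modulo 2. It earns return 1 in the *parity task*, where the observations are independent uniform bits and the only reward is 1 for $A_{T-1}=O_0\oplus\dots\oplus O_{T-1}$.
* The *latch* observes bits and blanks, and outputs the most recent bit (initially 0). It is an option-critic agent (Bacon et al., 2017) with two options that terminate whenever a bit is shown.

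A network *$\varepsilon$-imitates* $\rho$ if, in every environment, the two laws of the sequence of observations, actions, and rewards are within total variation distance $\varepsilon$.

Throughout,
$$L=\ln T,\qquad \Lambda=\Big(\frac{\ln T}{\ln\ln T}\Big)^2.$$
Unless stated otherwise, "large $T$" refers to a threshold that depends only on the constants $c,\eta,k$ of the statement at hand.

## 4 The Forgetting Theorem

Consider an observation that appears for one step. Each coagent that executes while it is available can keep it available a little longer. We describe this process exactly, and then show that every small network has a time scale at which the process often stops. Section A of the supplementary material contains the proofs.

### 4.1 The Retention Chain

Extend the execution indicators to all $t\ge0$. Fix a time $a$ and an integer $D_0\ge1$. The *retention chain* $D_0\le D_1\le\dots\le D_m$ is defined as follows. If coagent $i$ does not execute in $[a,a+D_{i-1})$, then $D_i=D_{i-1}$. Otherwise, $a+D_i$ is its first execution time at or after $a+D_{i-1}$. The same definition applies to any subsequence of the coagents.

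Property 1 gives the law of the chain.

**Property 1.** *Given the executions of earlier coagents, $D_i-D_{i-1}$ is distributed as $I_iZ_i$, where $I_i\in\{0,1\}$ and $Z_i\in\{0,1,2,\dots\}$ are independent and*
$$\Pr(I_i=0)=e^{-\lambda_iD_{i-1}},\qquad \Pr(Z_i\ge g)=e^{-\lambda_i g}\quad(g=1,2,\dots).$$
*For an integer $s$, the event $D_m\le s$ depends only on executions in $[a,a+s]$.*

Property 2 shows that no policy can retain an observation for longer than the chain allows.

**Property 2.** *Let $D_0=1$. Fix the executions, the initial outputs, and the random seeds with which the coagents sample. Changing $O_a$ alone does not change $U^1_t,\dots,U^i_t$ for any $t\notin[a,a+D_i)$.*

Property 3 shows that this limit is attained. A sequence of coagents *relays* an item if each member, on executing, includes the item in its output whenever the item is supplied from outside or held by an earlier member.

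**Property 3.** *If a relayed item is supplied throughout $[a,a+D_0)$, then at every time in $[a,a+D_i)$ it is supplied or held by one of the first $i$ members.*

### 4.2 Small Networks Have a Weak Time Scale

Let $p(s)=\Pr(D_m\le s)$ for the chain with $D_0=1$.

**Lemma 1.** *Fix $c\ge0$ and $\eta\in(0,1)$. If $T$ is large and $m\le(1+2c-\eta)\Lambda$, then some integer $s\in[2,T/4]$ satisfies $p(s)\ge\frac s2\,T^{-1-c+\eta/3}$.*

An episode offers about $T/s$ independent chances to lose an observation at this scale.

**Lemma 2.** *For each integer $s\in[2,T/4]$ there is a set $\mathcal E_s$ of execution patterns with*
$$\Pr(\mathcal E_s)\ge1-\exp\big(-Tp(s)/(3s)\big).$$
*Given any pattern in $\mathcal E_s$, the expected return in the parity task is exactly $1/2$. If the network $\varepsilon$-imitates the parity policy or the latch, then $\Pr(\mathcal E_s)\le2\varepsilon$.*

### 4.3 The Forgetting Theorem

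Together, the two lemmas give the lower bound.

**Theorem 1 (Forgetting Theorem).** *Fix $c\ge0$ and $\eta\in(0,1)$, and let $T$ be large. The following hold for every fixed-rate network, even if its coagents can observe $t$.*

*(a) If $m\le(1+2c-\eta)\Lambda$, the network does not $\frac14T^{-c}$-imitate the parity policy, nor does it $\frac14T^{-c}$-imitate the latch.*

*(b) If $m\le(1-\eta)\Lambda$, then $|J-\frac12|\le\exp(-T^{\eta/4})$ in the parity task.*

**Corollary 1.** *In case (b), if $\|\partial\ln\pi_i/\partial\theta_i\|\le B$, then $\|\Delta_i\|\le BT\exp(-T^{\eta/4})$ at every parameter vector.*

## 5 Imitating Recurrent Networks

We now show that Theorem 1 is sharp. Informally, $w$ coagents per unit of $\ln\lambda$ reduce the chance of losing an item to about $\exp(-\frac12w\ln^2w)$. Scale $s$ handles $T/s$ items, so it needs $w\approx2\ln(T/s)/\ln^2L$. Integrating over $\ln s$ gives $\Lambda$.

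Two lemmas, proved in Section B, supply the estimates. The first uses a single rate.

**Lemma 3.** *Let $\ell\ge1$, and let $d\ge1$ and $r\ge40\ell$ be integers. There is a rate $\lambda\ge1/(rd)$ such that, for $2r$ coagents of rate $\lambda$ and any $D_0\ge d$,*
$$\Pr\big(D_{2r}<r^2d/(60\ell)\big)\le2e^{-\ell}.$$

The second uses slowly decreasing rates, which we call a *ladder*.

**Lemma 4.** *Let $w\ge4$, $\Phi\ge1$, and $d\ge w^2\ln w$. Take $n=\lceil w\ln(w\Phi)\rceil$ coagents with rates $\lambda_i=(w\ln w/d)\,e^{-i/w}$. Every rate is at least $1/(\Phi d)$, and for any $D_0\ge d$,*
$$\Pr(D_n<\Phi d)\le n\exp\big(-\tfrac12w\ln^2w+3w\ln w\big).$$

### 5.1 The Imitation Theorem

**Theorem 2 (Imitation Theorem).** *Fix $c\ge0$ and $\eta\in(0,1)$. There is a constant $C$ such that, for large $T$, every recurrent policy $\rho$ is $T^{-c-1/C}$-imitated by a fixed-rate network with at most $(1+2c+\eta)\Lambda$ coagents. The coagents do not observe $t$, their rates do not depend on $\rho$, and each output has at most $(\ln T)^C|Q|\log_2(2|Q||\mathcal A|)$ bits.*

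*For fixed $\rho$ and $T\to\infty$, the same accuracy is attained with $(\ln T)^{O(1)}$ coagents, all binary except the one that emits the action.*

*Proof.* The network divides the past into blocks of many lengths and stores the effect of each block on the memory of $\rho$. Each group of coagents keeps its blocks until longer blocks can be assembled from them.

Choose $\delta\in(0,1/2]$ with $(1+\delta)(1+2c+2\delta)<1+2c+\eta$. Set
$$\ell=\lceil(c+3)L\rceil,\quad F=\lceil L^{1/\delta}\rceil,\quad H=\lfloor L/\ln F\rfloor,\quad d_0=1,\quad d_j=\ell F^j\ \ (j\ge1).$$
Note that $d_{H+1}>T$.

**Names and tables.** Coagent 1 always executes and draws a *name* $\nu_t$. This bit string consists of a leading 1, a uniform tag of $2\ell$ bits, and a *height* $h_t\in\{0,\dots,H\}$ with $\Pr(h_t\ge j)=F^{-j}$. We give time $-1$ the all-zero name and height $H+1$. A *$j$-mark* is a time of height at least $j$.

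Coagent 2 always executes and draws a table $f_t:Q\to Q\times\mathcal A$ with independent entries $f_t(q)\sim\rho(\cdot\mid q,O_t)$. Let $f_{(u,t]}$ map a memory to the final memory and action obtained by applying $f_{u+1},\dots,f_t$ in turn. Tables of adjacent intervals can be composed. Always taking the action in $f_{(-1,t]}(q_0)$ is exactly the policy $\rho$.

**Finding the previous name.** Next come $128\ell$ coagents with $\beta=3/4$ that copy $\nu_t$, starting from the all-zero output. At time $t\ge1$, each last executed at $t$ with probability $3/4$, at $t-1$ with probability $3/16$, and earlier or never with probability $1/16$.

For each bit position, take the fraction of these coagents that show 1, and subtract $3/4$ times the corresponding bit of $\nu_t$. Given the names, the result has mean at least $3/16$ if that bit of $\nu_{t-1}$ is 1, and at most $1/16$ otherwise. This also holds at $t=0$. Later coagents decode $\nu_{t-1}$ by thresholding at $1/8$. By Hoeffding's inequality, each bit is wrong with probability at most $e^{-\ell}$.

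**Records.** Let $a\ge0$ be a $j$-mark and $a'$ the preceding $j$-mark. The *$j$-record of $a$* is $(\nu_{a'},\nu_a,f_{(a',a]})$, which we view as a labeled edge from $\nu_{a'}$ to $\nu_a$.

The network continues with groups $0,\dots,H$, whose outputs are sets of records, initially empty. At each time $t$:

* The 0-record of $t$ is *supplied* to group 0.
* Group $j$ relays all records supplied to it. A record is *visible* at level $j$ if it is supplied to group $j$ or held by a member.
* Consider each simple path of records visible at level $j$ whose endpoints have height above $j$ and whose interior names do not. Its composite is supplied to group $j+1$.

The records supplied to a group are functions of earlier coagents' current outputs, so the network is acyclic. A last coagent always executes. It finds a path of visible records, of any levels, from $\nu_{-1}$ to $\nu_t$, applies the composite to $q_0$, and emits the action. If there is no such path, it emits a default action.

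**Rates.** Let
$$w_j=\frac{2\big((1+c+\delta)L-j\ln F\big)}{\ln^2L}.$$
Uniformly in $j\le H$, we have $w_j=\Theta(L/\ln^2L)$. Hence $\ln w_j=(1-o(1))\ln L$ and $w_j^2\ln w_j\le L^2$.

For $j\ge1$, group $j$ is the ladder with parameters $(w,\Phi,d)=(w_j,2F,d_j)$. Group 0 begins with the coagents of Lemma 3 for $d=1$ and $r=\lceil L^{7/4}\rceil$. These raise the chain from 1 to at least $\lceil L^2\rceil$, except with probability $2e^{-\ell}$. The group ends with the ladder $(w_0,2F,\lceil L^2\rceil)$. By Lemma 4, for every $j\le H$,
$$\Pr(\text{the chain of group }j\text{ with }D_0=d_j\text{ ends below }2d_{j+1})\le F^j\,T^{-1-c-\delta+o(1)}.\tag{1}$$

Since $\ln w_j\le\ln L\le\delta\ln F$, the number of coagents is at most
$$O(L^{7/4})+(1+\delta+o(1))\sum_{j=0}^Hw_j\ln F=\big((1+\delta)(1+2c+2\delta)+o(1)\big)\Lambda,$$
which is below $(1+2c+\eta)\Lambda$.

**Correctness.** Consider the following conditions.

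* (C1) All names are distinct, and each previous name is decoded correctly.
* (C2) For $1\le j\le H$, any $d_j$ consecutive steps of the episode contain a $j$-mark.
* (C3) For each $j\le H$ and each $j$-mark $a\ge0$, the chain of group $j$ started at time $a$ with $D_0=d_j$ reaches $2d_{j+1}$.

By union bounds, (C1) or (C2) fails with probability at most $(T^2+O(LT))e^{-\ell}=O(T^{-c-1})$. Heights are independent of executions, and the expected number of $j$-marks is $TF^{-j}$. By (1), condition (C3) therefore fails with probability at most $T^{-c-\delta+o(1)}$.

Assume all three. By (C1) and induction on $j$, everything visible at level $j$ is a true $j$-record. We claim that, within the episode, the $j$-record of $a$ is supplied throughout $[a,a+d_j)$ and visible throughout $[a,a+2d_{j+1})$.

The first statement is immediate for $j=0$. At each level it implies the second, by (C3) and Property 3. Now let $a'<a$ be consecutive $(j+1)$-marks. By (C2), $a-a'\le d_{j+1}$. Thus the records of all $j$-marks in $(a',a]$ are visible throughout $[a,a+d_{j+1})$. This gives the first statement at level $j+1$, and proves the claim.

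Fix $t$, and let $a_j$ be the last $j$-mark at or before $t$. Then $a_0=t$, $a_{H+1}=-1$, and $t-a_{j+1}<d_{j+1}$. By the claim, the records of the $j$-marks in $(a_{j+1},a_j]$ are visible at time $t$. Taken over all $j$, they form a path from $\nu_{-1}$ to $\nu_t$. Every such path has composite $f_{(-1,t]}$, so the network takes the action of $\rho$.

Section B.3 adds two conditions, (C4) and (C5), that bound the output sizes, and Section B.4 gives the binary version. All five conditions depend only on names and executions, and their total failure probability is at most $T^{-c-\delta+o(1)}$. Running the network and $\rho$ with the same environment and table randomness bounds the total variation distance by this probability. ∎

The construction also transfers learning. Suppose that $\rho$ has parameters $\theta$ and objective $J_\rho$. In the network with $(1+2c+\eta)\Lambda$ coagents, only coagent 2 uses $\theta$.

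**Corollary 2.** *If $G_0\in[0,1]$ and $\|\nabla\ln\rho\|\le B$, then $\|\Delta_2-\nabla J_\rho\|\le2B|Q|\,T^{1-c}$ for all $\theta$.*

*Proof.* Condition on the names and executions, whose law does not depend on $\theta$. Under (C1)–(C5), the conditional expected return equals $J_\rho(\theta)$ for every $\theta$. Otherwise, the likelihood-ratio formula bounds the norm of its gradient, and that of $\nabla J_\rho$, by $B|Q|T$. Average and apply the ACPGT. ∎

## 6 Applications to Network Design

A designer may have only a few execution rates available. The next theorem, proved in Section C, shows what each additional level of the hierarchy buys. The infinite rate of coagents that always execute is not counted among the $k$ rates.

**Theorem 3 (Rate Hierarchy Theorem).** *Fix $k\ge1$, let $T$ be large, and consider fixed-rate networks with at most $k$ distinct finite rates. Any such network that $\frac14$-imitates the parity policy or the latch has*
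$$m>T^{1/(2k)}\sqrt{\ln T/(128k)}.$$
*Every recurrent policy is $O(1/T)$-imitated by such a network with $O(k\,T^{1/(2k)}\sqrt{\ln T})$ coagents.*

Thus every new rate gives a polynomial saving, and no fixed number of rates permits polylogarithmic size.

Our bounds also measure the cost of random timing. Suppose that coagents observe $t$ and that their execution times can be prescribed. Coagent $i$ can then execute when $t+1$ is an odd multiple of $2^i$ and store the composite of the last $2^i$ tables, as in the data structure of Fenwick (1994). This takes $\log_2T+O(1)$ coagents. By Theorem 1, independent random executions nearly square that number.

## 7 Case Study: Holding One Option

The latch must respond correctly to every cue in an episode. A more modest form of temporal abstraction is to start one option in response to a brief cue and keep it. In the *cue task*, $O_0$ is a uniform bit, all later observations are blank, and the reward is 1 if $A_{T-1}=O_0$.

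**Theorem 4.** *Fix $\eta\in(0,1)$ and let*
$$\Lambda_1=\frac{\ln T\,\ln\ln T}{(\ln\ln\ln T)^2}.$$
*In the cue task, every fixed-rate network with $m\le(2-\eta)\Lambda_1$ has $J\le\frac12+o(1)$. Some fixed-rate network with $m\le(2+\eta)\Lambda_1$ and three-valued outputs has $J=1-o(1)$.*

The proof is in Section D. A natural design, by analogy with clockwork networks, gives $\log_2T$ coagents the execution probabilities $1/2,1/4,1/8,\dots$. Theorem 4 shows that this design is asymptotically no better than guessing, whatever its coagents learn. The same holds with any constant number of coagents at each rate.

## 8 Conclusion

Execution rates alone can replace recurrent connections and termination functions. For imitation error $\frac14T^{-c}$, the cost is $(1+2c+o(1))(\ln T/\ln\ln T)^2$ coagents, and two-state policies already require this many.

The results are asymptotic and concern constant execution probabilities. The relaying coagents in our constructions are designed by hand, and we do not show that policy gradient would discover them. For binary coagents, we show that the optimal size is polylogarithmic but leave its exponent open.

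# Supplementary Material

## A Complete Proofs for the Forgetting Theorem

*Proof of Property 1.* Earlier coagents determine $D_{i-1}$. Whether coagent $i$ executes in $[a,a+D_{i-1})$, and its waiting time from $a+D_{i-1}$, depend on disjoint sets of its own indicators. This gives the stated law. By induction, executions in $[a,a+s]$ determine $\min(D_i,s+1)$. ∎

We will use two consequences. For real $z>0$,
$$\Pr(Z_i\le z)\ge1-e^{-\lambda_iz}\ge\Big(1+\frac1{\lambda_iz}\Big)^{-1},\qquad \mathbf E[Z_i]\le\frac1{\lambda_i}.\tag{2}$$

*Proof of Property 2.* By induction, $X^i_t$ is unchanged outside $[a,a+D_{i-1})$. Hence $U^i_t$ can change only if the last execution of coagent $i$ at or before $t$ lies in that interval. In that case $t\in[a,a+D_i)$. ∎

*Proof of Property 3.* By induction, we need only consider $t\in[a+D_{i-1},a+D_i)$. The last execution of member $i$ was then in $[a,a+D_{i-1})$, when the item was available to it. ∎

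*Proof of Lemma 1.* For large $T$, $m\le L^2$. For $y\in[\ln2,L-\ln4]$, put $s=e^y$ and $x_i=\lambda_is$. Call coagent $i$ *slow* if $x_i\le1$, *medium* if $1<x_i\le L^3$, and *fast* otherwise.

Let $Y$ be the set of such $y$ with at most $L$ medium coagents. Each coagent is medium on an interval of length at most $3\ln L$. By Markov's inequality, $[0,L]\setminus Y$ has measure at most $3m\ln L/L+O(1)=o(L)$.

Fix $y\in Y$. Allow increments of at most $0$, $s/(4L)$, and $s/(4L^2)$ to slow, medium, and fast coagents, respectively. While all allowances are respected, the chain is at most $1+s/2\le s$. Given that they have been respected so far, Property 1 and (2) show that the next is respected with probability at least
$$e^{-x_i},\qquad(1+4L/x_i)^{-1},\qquad1-e^{-L/4}$$
in the three cases. The product over fast coagents is at least $1-L^2e^{-L/4}\ge1/2$. Therefore $p(e^y)\ge\frac12e^{-\Gamma(y)}$, where
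$$\Gamma(y)=\sum_i\psi_{4L}(\lambda_ie^y),\qquad \psi_W(x)=\begin{cases}x,&x\le1,\\ \ln(1+W/x),&x>1.\end{cases}$$

Infinite rates contribute zero to $\Gamma$. For any finite rate $\lambda$ and any $W\ge1$,
$$\int_{\mathbb R}\psi_W(\lambda e^y)\,dy=1+\int_0^W\frac{\ln(1+z)}z\,dz\le3+\tfrac12\ln^2W.\tag{3}$$
Here we used $\ln(1+z)\le z$ for $z\le1$, and $\ln(1+z)\le\ln z+1/z$ for $z\ge1$. Whatever the rates and their order, it follows that
$$\int_{\mathbb R}\Gamma(y)\,dy\le\big(\tfrac12+c-\tfrac\eta2+o(1)\big)L^2.$$

If $\Gamma(y)>(1+c-\eta/3)L-y$ held throughout $Y$, this integral would be at least $(\frac12+c-\frac\eta3-o(1))L^2$, a contradiction. So some $y\in Y$ has $p(e^y)\ge\frac12e^yT^{-1-c+\eta/3}$. Since $D_m$ is an integer, $\lfloor e^y\rfloor$ has the required property. ∎

*Proof of Lemma 2.* Place $\lfloor T/(s+1)\rfloor\ge T/(3s)$ disjoint windows $[a,a+s]$ in the episode. Let $\mathcal E_s$ be the event that, for some window, the chain started at its first step $a$ with $D_0=1$ has $D_m\le s$. The windows are independent by Property 1, which gives the probability bound.

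Fix a pattern in $\mathcal E_s$ and such a window. In the parity task, condition on the initial outputs, the seeds, and all observations other than $O_a$. By Property 2, $A_{T-1}$ is then fixed, while the correct answer is uniform. The network therefore errs with probability $1/2$.

For the latch, use the environment that shows an independent uniform bit at the start of each window and blanks elsewhere. The same argument gives $A_{a+s}\ne O_a$ with probability $1/2$.

Neither target policy ever makes these errors, so $\varepsilon\ge\Pr(\mathcal E_s)/2$. ∎

*Proof of Theorem 1.* Take $s$ from Lemma 1. By Lemma 2,
$$\Pr(\mathcal E_s)\ge1-\exp(-T^{\eta/3-c}/6).$$
For large $T$, this is at least $1-\exp(-2T^{-c})>T^{-c}/2$, which proves (a). With $c=0$, the complement of $\mathcal E_s$ has probability at most $\exp(-T^{\eta/4})$, which proves (b). No step required the policies to be independent of $t$. ∎

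*Proof of Corollary 1.* Write $J=\sum_e\Pr(e)J_e$, summing over execution patterns. For $e\in\mathcal E_s$, $J_e=1/2$ for all parameters. For every other $e$, the likelihood-ratio formula gives $\|\partial J_e/\partial\theta_i\|\le BT$. Apply the ACPGT. ∎

## B Imitation: Supplementary Proofs

### B.1 A Single Rate

*Proof of Lemma 3.* Let $N=\lfloor rd/(5\ell)\rfloor$ and $\lambda=1/N$. Since $r\ge40\ell$, we have $N\ge rd/(6\ell)\ge d$. Given the past, increment $i$ is at least $N$ with probability
$$(1-e^{-D_{i-1}/N})\,e^{-1}\ge\tfrac15\min(D_{i-1}/N,\,1).$$
One of the first $r$ increments is therefore this large, except with probability $e^{-rd/(5N)}\le e^{-\ell}$. Given that this happens, the number of such increments among the last $r$ dominates a $\mathrm{Binomial}(r,1/5)$ variable. By the Chernoff bound, it is below $r/10$ with probability at most $e^{-r/40}\le e^{-\ell}$. Otherwise $D_{2r}\ge rN/10\ge r^2d/(60\ell)$. ∎

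### B.2 The Ladder

*Proof of Lemma 4.* The bound on the rates follows from $1/\lambda_n\le\Phi d\,e^{1/w}/\ln w\le\Phi d$.

Call index $i$ *late* if $\lambda_iD_i<\ln w$. If $n$ is not late, then $D_n\ge de^{n/w}/w\ge\Phi d$. Let $h=\lfloor w\ln w\rfloor$. Since $D_i\ge d$, no index $i\le h$ is late.

Suppose that $j-1\ge1$ is not late. Then
$$\Pr(I_j=0\mid\text{past})\le\exp(-e^{-1/w}\ln w)\le w^{1/w}/w\le2/w.$$
Each value of $Z_j$ has probability at most $\lambda_j$, and $\lambda_j\le1/w$. Hence, for $0<\kappa\le w$,
$$\mathbf E\big[e^{-\kappa\lambda_j(D_j-D_{j-1})}\,\big|\,\text{past}\big]\le\frac2w+\lambda_j\sum_{g\ge0}e^{-\kappa\lambda_jg}\le\frac2w+\lambda_j+\frac1\kappa\le\frac4\kappa.\tag{4}$$

Fix $i>h$. If $i$ is the first late index, then $w\lambda_i(D_i-D_{i-h})<w\ln w$. This event therefore has probability at most
$$e^{w\ln w}\;\mathbf E\prod_{j=i-h+1}^{i}\mathbf 1\{j-1\text{ is not late}\}\,e^{-w\lambda_i(D_j-D_{j-1})}.$$
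Apply (4) successively from $j=i$ downward, with $\kappa=we^{-(i-j)/w}$, so that $\kappa\lambda_j=w\lambda_i$. The expression is at most
$$e^{w\ln w}\prod_{u=0}^{h-1}\frac{4e^{u/w}}w\le\exp\Big(w\ln w+h\ln4+\frac{h^2}{2w}-h\ln w\Big).$$
Since $w\ln w-1\le h\le w\ln w$, the exponent is at most $-\frac12w\ln^2w+3w\ln w$. Sum over $i\le n$. ∎

### B.3 Output Sizes

We continue with the notation of Theorem 2. Let $\sigma_j$ be the sum of $\lceil\ell/\lambda_i\rceil$ over the members of groups $0,\dots,j$, and let $\sigma_{-1}=0$. There are at most $L^2$ such coagents. By Lemmas 3 and 4, each has $1/\lambda_i=O(L^2F^{j+1})$. Thus $\sigma_j+1\le L^6F^{j+1}$ for large $T$. Put $M=\lceil6L^6F\rceil$, and add the following conditions.

* (C4) Each group member $i$ executes at least once in any $\lceil\ell/\lambda_i\rceil$ consecutive steps of the episode.
* (C5) For all $j\le H$ and all $t$, at most $M$ of the episode's $j$-marks lie in $[t-\sigma_j,t]$.

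Condition (C4) fails with probability at most $mTe^{-\ell}$. Each count in (C5) is binomial with mean at most $M/6$. By the Chernoff bound, (C5) fails with probability at most $(H+1)T2^{-M}$.

Under (C4), a record held by member $i$ was available to it within the last $\lceil\ell/\lambda_i\rceil$ steps. A record visible at level $j$ was therefore supplied to group $j$ within the last $\sigma_j-\sigma_{j-1}$ steps. A supplied $(j+1)$-record ends at the same mark as some currently visible $j$-record. By induction on $j$, every record visible at level $j$ at time $t$ ends in $[t-\sigma_j,t]$. By (C5), there are at most $M$ of them.

We may thus let a coagent output the empty set whenever its output would exceed $M$ records. This changes nothing under (C1)–(C5). A record has $b=O(L+|Q|\log(2|Q||\mathcal A|))$ bits, and $M=L^{O(1)}$, which gives the stated output size.

### B.4 Binary Coagents

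Coagents 1 and 2 always execute, so their outputs can be sampled one bit at a time by binary coagents that always execute. The previous name is decoded one position at a time, so each bit of each copying coagent can be a separate coagent. It remains to replace the groups.

Let $K=3(M+1)^2b$. Assign each $b$-bit string a nonempty subset of $\{1,\dots,K\}$, called its *code*, such that no code is contained in the union of at most $M$ others. To see that this is possible, include each element in each code independently with probability $1/(M+1)$. A given containment has probability at most $\exp(-K/(e(M+1)))$. There are at most $2^{b(M+1)}$ containments to exclude, and the union bound is below 1.

Replace each group by $K$ copies with the same rates and independent executions. The input to copy $u$ is 1 when $u$ belongs to the code of a supplied record. Each member starts at 0 and, on executing, outputs the OR of this input and the earlier members of its copy. A copy is *active* if its input or one of its members is 1. Declare a string visible if all copies in its code are active.

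Require (C3) and (C4) for every copy. For fixed $\rho$, this multiplies their failure probabilities by $K=L^{O(1)}$. By Property 3, each record is visible for at least the period used in the proof of Theorem 2.

Conversely, suppose inductively that the strings supplied to group $j$ are true records ending within the last $\sigma_{j-1}$ steps. By (C4), each copy active at time $t$ belongs to the code of a record supplied within the last $\sigma_j-\sigma_{j-1}$ steps. These records end in $[t-\sigma_j,t]$, so there are at most $M$ of them. By the property of the codes, no other string is visible. This completes the induction, and the correctness argument applies unchanged. The network has $L^{O(1)}$ coagents. ∎

## C Proof of the Rate Hierarchy Theorem

**Lower bound.** By Lemma 2 with $\varepsilon=1/4$, and because $p(s)=p(\lfloor s\rfloor)$,
$$p(s)\le3s/T\qquad\text{for all real }s\in[2,T/4].\tag{5}$$
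List the finite rates as $\mu_1>\dots>\mu_k$, adding unused values if necessary. Set $\mu_0=\infty$, $\mu_{k+1}=0$, and $s_j=2+2m/\mu_j$ for $0\le j\le k$.

Consider the chain formed by only the coagents of rate at least $\mu_j$. By (2) and Markov's inequality, it ends at or below $s_j$ with probability at least $1/2$. Independently, with probability at least $e^{-m\mu_{j+1}s_j}$, no other coagent executes in $[a,a+\lfloor s_j\rfloor)$. When both events occur, the other coagents add nothing to the chain. Hence
$$p(s_j)\ge\tfrac12e^{-m\mu_{j+1}s_j}.\tag{6}$$

Suppose that $m^2\le T^{1/k}L/(128k)$. Let $j<k$ and assume $s_j\le2T^{j/k}$, as holds for $j=0$. Then (5) and (6) give
$$m\mu_{j+1}s_j\ge L/k-\ln12\ge L/(2k).$$
Consequently,
$$s_{j+1}\le2+\frac{4km^2s_j}L\le2+\frac{T^{(j+1)/k}}{16}\le\frac{T^{(j+1)/k}}8.$$
By induction, $s_k\le T/8$. Now (5) gives $p(s_k)\le3/8$, while (6) gives $p(s_k)\ge1/2$. This is a contradiction.

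**Upper bound.** Let $\ell=3L$, $\Phi=\lceil T^{1/k}\rceil$, and $r=\lceil\sqrt{60\ell\Phi}\,\rceil$. For large $T$, $r\ge40\ell$. Concatenate the sequences of Lemma 3 for $d=1,\Phi,\dots,\Phi^{k-1}$. The result has $2kr$ coagents and at most $k$ rates. By Property 3, it keeps an item supplied for one step available for $T$ steps, except with probability $2kT^{-3}$.

Use two copies of this sequence. The first relays fresh random tags, drawn from $T^3$ values by a coagent that always executes. Unless a tag is lost or repeated, exactly $t+1$ tags are available at time $t$, so later coagents know $t$. The second copy relays the pairs $(t,f_t)$, with $f_t$ drawn as in Theorem 2. A final coagent always executes and composes the tables in order. There are $4kr+3$ coagents, and the failure probability is at most $T^{-1}+4kT^{-2}$. ∎

## D Proof of Theorem 4

Write $v=\ln L$, so that $\Lambda_1=Lv/\ln^2v$.

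**Upper bound.** Let $w=(2+\eta/2)v/\ln^2v$ and $d=\lceil w^2\ln w\rceil$. Lemma 3, with $\ell=v$ and $r=\lceil v^2\rceil$, raises the chain from 1 to at least $d$ with probability $1-o(1)$. Follow these coagents by the ladder $(w,T,d)$. It has $n=(1+o(1))wL$ members, and it fails to reach $T$ with probability at most
$$n\,e^{-(1+\eta/4-o(1))v}=L^{-\eta/4+o(1)}.$$
All these coagents relay the cue using the outputs 0, 1, and blank. A last coagent always executes and reports it.

**Lower bound.** By Property 2, it suffices to show that $D_m\le T/2$ with probability $1-o(1)$. By Property 1, we may realize the chain as
$$D_i=D_{i-1}+\mathbf 1\{V_i<D_{i-1}\}Z_i,$$
where all $V_i$ and $Z_i$ are independent and $V_i$ has the law of $Z_i$.

For $y\in[\ln2,L-\ln2]$, put $s=e^y$ and $x_i=\lambda_is$. Call $y$ *weak* if
$$\#\{i:1<x_i\le v^2\}\le v,\qquad\sum_{i:\,x_i>v^2}\frac1{x_i}\le\frac1{16},\qquad\sum_i\psi_{8v}(x_i)\le\Big(1-\frac\eta4\Big)v.$$
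The integrals over $y$ of the three left sides are at most $2m\ln v$, $m/v^2$, and $(1-\eta/2+o(1))Lv$, the last by (3). By Markov's inequality, the first two conditions fail on measure $o(L)$, and the third fails on measure at most $(1-\eta/4+o(1))L$. The weak set thus has measure at least $\eta L/5$. Choose a maximal set of weak points that are pairwise more than $6v$ apart. It has between $\eta L/(60v)$ and $L$ points.

For each chosen $y$, let $\mathcal B_y$ be the event that:

* $V_i\ge\lfloor s\rfloor$ whenever $L^{-3}\le x_i\le1$;
* $Z_i\le s/(8v)$ whenever $1<x_i\le v^2$;
* the $Z_i$ with $v^2<x_i\le L^3$ sum to at most $s/8$.

By (2), Markov's inequality, and the weakness of $y$, we have $\Pr(\mathcal B_y)\ge\frac12L^{-1+\eta/4}$. Different chosen points involve disjoint sets of coagents, so these events are independent. At least one of them occurs with probability $1-\exp(-\Omega(L^{\eta/4}/v))=1-o(1)$.

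Two further conditions hold at every chosen point, except with total probability at most $L\cdot9mL^{-3}=o(1)$. First, $V_i\ge\lfloor s\rfloor$ whenever $x_i<L^{-3}$. Second, the $Z_i$ with $x_i>L^3$ sum to at most $s/8$.

Take a point at which $\mathcal B_y$ and these two conditions hold. By induction along the chain, coagents with $x_i\le1$ add nothing, and $D_i\le1+3s/8\le s$ for every $i$. Hence $D_m\le s\le T/2$. ∎
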